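\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{Step #1}}:}
\newcommand{\rem}[1]{\smallskip\underline{Remark #1}:}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Decoupling in the Multi-Layer Generalized Linear Model:\\ The Exact MMSE Estimator at and away from Phase Coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

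\begin{abstract}
This paper studies minimum mean square error (MMSE) estimation in a multi-layer generalized linear model (ML-GLM) with Gaussian weights. Using the replica method, Zhang, Zou and Yang predicted that each input and its estimate behave as in one scalar Gaussian channel. We prove this decoupling principle at every depth when the replica potential has a single minimizer, and extend it to the joint posterior of finitely many units in any layer. The activations need a Gaussian bias, moment bounds and a condition excluding sign symmetry, but no smoothness. No perturbation is added to the model. We then treat several coexisting nondegenerate minimizers. All layers select the same one, at random, and we give the selection probabilities as explicit Gaussian orthant probabilities throughout the critical window. The limit is thus a mixture of Gaussian channels. At every depth there are networks for which no single channel gives the correct limit.
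\end{abstract}

\section{Introduction}

The ML-GLM \cite{manoel} generates an observation from a random input $\bs x$ by alternating known linear maps with random componentwise activations:
\[
\bs y=\bs f_L\big(\bs H^{(L)}\cdots\bs f_2(\bs H^{(2)}\bs f_1(\bs H^{(1)}\bs x))\cdots\big).
\]
It contains the linear and generalized linear models, and describes inference through a deep generative network. Its exact MMSE estimator is a high-dimensional integral, so one looks for a scalar description. For the linear model, Tanaka \cite{tanaka} and Guo and Verd\'u \cite{gv} obtained one by the replica method. Zhang, Zou and Yang \cite[Claims 1 and 2]{zzy} carried that calculation over to the ML-GLM. They predict that an input coordinate and its estimate have the same limiting law as in a scalar channel with additive white Gaussian noise (AWGN), whose variance solves a set of coupled equations. Their derivation assumes replica continuation and replica symmetry. When the equations have several solutions, they point to the one of least free energy.

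Rigorous work has mostly concerned the free energy. Its limit was found for the linear model in \cite{rp,bmdk} and for one nonlinear layer in \cite{bkmmz}, together with the optimal error away from phase transitions. The multi-layer formula of \cite{manoel,reeves} was proved for two layers in \cite{gabrie}. Chen and Xia \cite{cx} proved it at every depth for bounded inputs and bounded smooth activations. As for marginals, state evolution \cite{gb} describes message passing, which need not reach the MMSE estimator. Barbier and Panchenko \cite{bp} prove replica symmetry after a perturbation of the model. S\'aenz and Sur \cite{ss} identify the marginals of one-layer models with log-concave posteriors. These results give neither the multi-layer decoupling principle nor its form when several solutions have the same free energy. The latter question is decided at order $\sqrt n$ in the log-partition function of a network of width $n$.

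The main findings are as follows.
\begin{itemize}
\item The unperturbed posterior decouples in every layer, with parameters that form a possibly random solution of the coupled equations. If the potential has one minimizer, this solution is deterministic, which proves the prediction of \cite{zzy} (Theorem~\ref{th:1}).
\item If several nondegenerate minimizers coexist, the whole network selects the one indexed by the smallest coordinate of an explicit Gaussian vector (Theorem~\ref{th:2}). This occurs at every depth, and the single-channel prediction can then fail (Proposition~\ref{pr:ex}).
\end{itemize}

Gaussian selection among phases is known for mean-field spin models with site disorder, see Iacobelli and K\"ulske \cite{ik}. There the partition function depends on the disorder only through an empirical measure. Here it depends on $L$ dense matrices through nonlinear maps. Our main tool is a pathwise comparison of interpolation lines with error $o(\sqrt n)$ (Lemmas~\ref{lem:grid} and~\ref{lem:min}). It builds on the interpolation of \cite{bm,bkmmz}, the Hamilton--Jacobi viewpoint of \cite{mourrat}, and the removal of one layer at a time in \cite{cx}. Obtaining fluctuations from an interpolation goes back to \cite{gt}. The cavity step is a change of measure, as in \cite{ss,mrs}.

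\section{System Model and Problem Formulation}

Fix $L\ge1$ and widths with $N_\ell/n\to a_\ell\in(0,\infty)$ for $1\le\ell\le L+1$. Put $\alpha_\ell=a_{\ell+1}/a_\ell$. The input $\bs x^{(1)}\in\mathbb R^{N_1}$ has i.i.d.\ entries of law $\cP_X$, and layer $\ell$ reads
\[
\bs z^{(\ell)}=\bs H^{(\ell)}\bs x^{(\ell)},\qquad
\bs t^{(\ell)}=\bs z^{(\ell)}+\sigma_\ell\bs\xi^{(\ell)},\qquad
x^{(\ell+1)}_a\sim\cP_\ell(\cdot\,|\,t^{(\ell)}_a).
\]
The $N_{\ell+1}\times N_\ell$ matrix $\bs H^{(\ell)}$ has i.i.d.\ $\cN(0,1/N_\ell)$ entries, $\bs\xi^{(\ell)}$ is standard Gaussian, and all sources of randomness are independent. Hidden units are real. The entries of $\bs y=\bs x^{(L+1)}$ lie in any standard Borel space. The data are $\cD=(\bs y,\{\bs H^{(\ell)}\})$, and $\langle\cdot\rangle$ denotes posterior expectation.

The scalar counterpart starts from $X_1\sim\cP_X$. Given $\rho_\ell=\E X_\ell^2$, let $Z_\ell\sim\cN(0,\rho_\ell)$, $T_\ell=Z_\ell+\cN(0,\sigma_\ell^2)$ and $X_{\ell+1}\sim\cP_\ell(\cdot|T_\ell)$. We assume throughout:
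\begin{itemize}
\item[(A1)] $\sigma_\ell>0$ for all $\ell$.
\item[(A2)] $\cP_X$ has all moments and is not a point mass. For $\ell<L$, each absolute moment of $\cP_\ell(\cdot|t)$ is bounded by a polynomial in $t$.
\item[(A3)] For every $\ell$, $\E[T_\ell|X_{\ell+1}]$ is not almost surely zero.
\end{itemize}
Thus ReLU, sign, quantizers and all other nonconstant monotone activations of polynomial growth are allowed, with an arbitrarily small random bias. Some condition like (A3) is needed: if $\cP_X$ is symmetric and the first activation is even, then $\langle\bs x^{(1)}\rangle=0$ however many outputs are observed.

Realize $Z_\ell$ as a Brownian motion at time $\rho_\ell$, and let $V_\ell(e)$ be its value at time $\rho_\ell-e$. With another independent Brownian motion, let $Y_\ell(r)=rX_\ell+B_\ell(r)$. This is an AWGN observation of signal-to-noise ratio (SNR) $r$. Define the information densities
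\[
\iota_0(r)=\log\frac{p(Y_1(r)|X_1)}{p(Y_1(r))},\quad
\iota_\ell(e,r)=\log\frac{p(Y_{\ell+1}(r)|X_{\ell+1})}{p(Y_{\ell+1}(r)|V_\ell(e))},\quad
\iota_L(e)=\log\frac{p(X_{L+1}|Z_L)}{p(X_{L+1}|V_L(e))},
\]
where $1\le\ell<L$, and let $I_\ell=\E\iota_\ell$. The arguments $e_0,r_{L+1}$ and the variable $V_0$ are void. The potential is
\begin{equation}\label{eq:Phi}
\Phi(\bs r)=a_1I_0(r_1)+\sum_{\ell=1}^L\max_{0\le e_\ell\le\rho_\ell}\Big[a_{\ell+1}I_\ell(e_\ell,r_{\ell+1})-\frac{a_\ell r_\ell e_\ell}2\Big],\qquad\bs r\in[0,\infty)^L.
\end{equation}
A \emph{phase} is a global minimizer $\bs r$ together with its maximizers $\bs e$. The coupled equations are
\begin{equation}\label{eq:FP}
e_\ell=\mathrm{mmse}\big(X_\ell\,|\,V_{\ell-1}(e_{\ell-1}),Y_\ell(r_\ell)\big),\qquad
r_\ell=2\alpha_\ell\,\partial_eI_\ell(e_\ell,r_{\ell+1}).
\end{equation}
By the I-MMSE identity \cite{gsv}, the first right-hand side equals $2\partial_rI_{\ell-1}$.

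We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Constants $c,C>0$ do not depend on $n$. An event is \emph{negligible} if its probability is $O(n^{-p})$ for every $p$. The units of a layer are i.i.d.\ given the previous layer, and $\rho_{\ell+1}$ is a smooth function of $\rho_\ell$ with derivatives of polynomial growth. Induction on $\ell$ gives
\begin{equation}\label{eq:norm}
\hat\rho_\ell:=|\bs x^{(\ell)}|^2/N_\ell,\qquad \|\hat\rho_\ell-\rho_\ell\|_p\le C_pn^{-1/2}.
\end{equation}
The same bound holds for posterior samples and for conditional expectations of $\hat\rho_\ell$. All quantities below have polynomially bounded moments, so we discard the negligible events on which these norms differ from $\rho_\ell$ by more than $n^{-1/3}$.

\section{Asymptotic Analysis for Single-Phase Case}

\subsection{Results for Exact MMSE Estimator}

The order parameters of the posterior are the following tight functions of the data:
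\[
v_\ell=\frac1{N_\ell}\big\langle|\bs x^{(\ell)}-\langle\bs x^{(\ell)}\rangle|^2\big\rangle,\qquad
\bar r_\ell=\frac{|\langle\bs\xi^{(\ell)}\rangle|^2}{\sigma_\ell^2N_\ell}.
\]

\begin{theorem}[Decoupling in every layer]\label{th:1}
(a) Suppose $(\bs v,\bar{\bs r})$ converges in law along a subsequence to a random $(\bs e,\bs r)$. Then $(\bs e,\bs r)$ solves \eqref{eq:FP} almost surely. For every $\ell\le L$ and fixed $k$, jointly with this convergence,
\[
\big(x^{(\ell)}_1,\dots,x^{(\ell)}_k,\ \mathrm{Law}(x^{(\ell)}_1,\dots,x^{(\ell)}_k|\cD)\big)\Longrightarrow(X^1,\dots,X^k,\ \pi^1\otimes\dots\otimes\pi^k),
\]
and the posterior means converge as well. Given $(\bs e,\bs r)$, the pairs $(X^a,\pi^a)$ are independent copies of
$\big(X_\ell,\mathrm{Law}(X_\ell|V_{\ell-1}(e_{\ell-1}),Y_\ell(r_\ell))\big)$.

(b) If there is exactly one phase, then $(\bs v,\bar{\bs r})$ converges to it in probability.
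\end{theorem}

\rem1 The case $\ell=k=1$ is the decoupling principle of \cite{zzy}, with noise variance $\eta=1/r_1$. In the notation of that paper, $e_\ell=T_X^{(\ell)}-d^{(\ell)}$ and $r_\ell=2\tilde d^{(\ell)}$. Part (a) makes no assumption on $\Phi$. Part (b) allows \eqref{eq:FP} to have many solutions.

\rem2 The weights in \cite{zzy} have variance $1/N_{\ell+1}$. If $N_\ell=a_\ell n+o(\sqrt n)$, rescaling the activations gives our model up to factors $1+o(n^{-1/2})$ in $\bs z^{(\ell)}$. By (A1) these factors change the joint law by $o(1)$ in relative entropy.

The proof has three parts: scalar preliminaries, a cavity argument for (a), and an interpolation for (b) that is used again in Section~\ref{sec:multi}.

\subsection{Analysis--Part 1: The Scalar Functions}

Fix a layer. Its \emph{row channel} $t\mapsto Y$ is $\cP_L$ if $\ell=L$. If $\ell<L$, it is $\cP_\ell$ followed by an AWGN observation whose SNR $h$ lies in a compact subset of $(0,\infty)$. Take as reference measure the law of $Y$ under the input density $e^{-|t|}/2$. Let $\mu_y$ be the posterior of $t$ under that input, and $A(y)^2$ its second moment. For the input $\cN(\omega,s)$ the output density is
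\[
p_s(y|\omega)=\int2e^{|t|}\cN(t|\omega,s)\,\mu_y(\dd t),\qquad\psi:=\log p_s(y|\omega).
\]
For $s$ in a compact subset of $(0,\infty)$ we have $-C(1+\omega^2+A^2)\le\psi\le C+|\omega|$, the lower bound by Jensen's inequality. The integrand has Gaussian tails, so the $j$th posterior moment of $t$ under the Gaussian input is at most $C_j(1+|\omega|+A)^j$. Derivatives of $\psi$ are polynomials in $\omega$ and these moments. Hence
\begin{equation}\label{eq:env}
|\partial_\omega^i\partial_s^j\psi|\le\mathrm{poly}(|\omega|+A(y)),\qquad\int A^j\,p_s(\cdot|\omega)\le C_je^{|\omega|}.
\end{equation}

Let $\cI(\rho,e)=I(Z;Y|V)$, where $V$ and $Z-V$ are independent centered Gaussians of variances $\rho-e$ and $e$. By \eqref{eq:env}, $\cI$ is smooth on $\{0\le e\le\rho\}$. We have $I_L=\cI$, while for $\ell<L$ the difference $I_\ell-\cI=I(X_{\ell+1};Y|Z)$ does not depend on $e$.

For $\ell<L$ one may also use pure noise as the reference, so that the log-density is $\log\E\exp(Xy-hX^2/2)$ with $X=X_{\ell+1}$. The likelihood decreases with $|X-y/h|$, so the posterior moments of $|X-y/h|$ are at most the prior ones. Together with the preceding tail argument, this shows that all derivatives in $(y,h,\omega,s)$ have polynomial growth. In particular $I_\ell$ is smooth in $(\rho,e,h)$.

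Put $s=\sigma^2+e$. The heat equation for $p_s$ gives the first two identities below, and the filtering equation for $\partial_\omega\psi=\E[T-V|V,Y]/s$ gives the third:
\[
2\partial_e\cI=\E(\partial_\omega\psi)^2=-\E\partial_\omega^2\psi,\qquad
2\partial_e^2\cI=-\E(\partial_\omega^2\psi)^2,\qquad
2\partial_h\partial_e\cI=s^{-2}\E\,\Cov(T,X|V,Y)^2.
\]
At $e=\rho$ the first quantity is positive by (A3), since Gaussian convolution is injective on signed measures. Also $\partial_e^2\cI\le-2(\partial_e\cI)^2$. If the third quantity vanished, $\E[T|V,Y]$ would not depend on $Y$, forcing $\partial_e\cI=0$. Therefore, for $\rho$ near $\rho_\ell$,
\begin{equation}\label{eq:strict}
\partial_eI_\ell\ge c,\qquad\partial_e^2I_\ell\le-c,\qquad\partial_r\partial_eI_\ell>0\quad(\text{the last for }\ell<L).
\end{equation}

We shall also reveal each $\bs x^{(\ell)}$, $\ell\le L$, through a \emph{side observation} of bounded SNR $\theta_\ell\ge0$. The potential is then modified by replacing $r_\ell$ with $\theta_\ell+r_\ell$ inside $I_{\ell-1}$.

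\begin{lemma}\label{lem:phase}
(i) Phases exist. They solve \eqref{eq:FP} with $r_\ell>0$ and $0<e_\ell<\rho_\ell$, and $\Phi$ is smooth near them. The analogous statement holds with side observations.
(ii) A solution of \eqref{eq:FP} is determined by $e_1$, and also by $e_L$.
(iii) Two distinct phases can be labelled so that $r_\ell<r'_\ell$ and $e_\ell>e'_\ell$ for all $\ell$.
\end{lemma}

\begin{proof}
Proceed from $\ell=L$ downwards. Below the range of $2\alpha_\ell\partial_eI_\ell(\cdot,r_{\ell+1})$ the maximizer is $e_\ell=\rho_\ell$, and above it the maximizer is $0$. The mmse in \eqref{eq:FP} lies in $(0,\rho_\ell)$ at positive SNR. So $\Phi$ is strictly decreasing in $r_\ell$ below that range and strictly increasing above it. Minimizers therefore exist and lie in $(0,\infty)^L$, where
\begin{equation}\label{eq:grad}
\partial\Phi/\partial r_\ell=a_\ell\big(\partial_rI_{\ell-1}(e_{\ell-1},r_\ell)-e_\ell/2\big).
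\end{equation}
This proves (i). By \eqref{eq:strict}, the equations can be inverted one after another from either end, which proves (ii).

By \eqref{eq:strict}, the derivative \eqref{eq:grad} is nonincreasing in $r_{\ell\pm1}$, strictly so near a phase, and it depends only on $r_{\ell-1},r_\ell,r_{\ell+1}$. Thus $\Phi$ is submodular, and the coordinatewise minimum of two minimizers is a minimizer \cite{topkis}. If two ordered minimizers agree in coordinate $\ell$, the vanishing of \eqref{eq:grad} makes them agree in coordinates $\ell\pm1$, hence everywhere. This orders the vectors $\bs r$ strictly. The first equation of \eqref{eq:FP} then orders the vectors $\bs e$.
\end{proof}

\subsection{Analysis--Part 2: Replica Symmetry and Decoupling}

Fix $\ell$, and write $N=N_\ell$, $M=N_{\ell+1}$, $\bs X=\bs x^{(\ell)}$, $\bs\Xi=\bs\xi^{(\ell)}$. We drop the layer index elsewhere, and $\bs x,\bs\xi$ now denote a posterior sample. For any data, let $\bs m$ and $\bs C$ be the posterior mean and covariance of $\bs X$, and put
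\[
v=\frac{\operatorname{tr}\bs C}N,\quad\hat e=\frac{|\bs X-\bs m|^2}N,\quad\bar\rho=\frac{\langle|\bs x|^2\rangle}N,\quad
\tau=\frac{\E[\bs X^T\bs C\bs X]}{N^2}+\frac1n .
\]
Since $\E\bs X^T\bs C\bs X=\E\bs m^T\bs C\bs m+\E\operatorname{tr}\bs C^2$, \eqref{eq:norm} gives
\begin{equation}\label{eq:dev}
\bs\vartheta:=\frac1N\big((\bs x-\bs m)\cdot\bs m,\ (\bs x-\bs m)\cdot(\bs X-\bs m),\ |\bs x-\bs m|^2-Nv\big),\qquad\langle\bs\vartheta\rangle=0,\quad\E\langle|\bs\vartheta|^2\rangle\le C\tau .
\end{equation}
In particular $\hat e-v$ and $\hat p:=(\bs X-\bs m)\cdot\bs m/N$ have mean square $O(\tau)$.

\begin{lemma}\label{lem:rs}
For the data $\cD$ we have $\tau\le Cn^{-1/2}$ and $(\bs\Xi\cdot\bs\xi-|\langle\bs\xi\rangle|^2)/N\to0$ in probability. This remains true if boundedly many units are deleted, and it holds uniformly under a side observation of $\bs x^{(1)}$.
\end{lemma}

\begin{proof}
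We first construct $\bs b\in\mathbb R^M$ with bounded entries, depending only on $\bs y$ and the weights above layer $\ell$. We require $\bs b\cdot\bs z/M$, $\bs b\cdot\bs\Xi/M$ and $|\bs b|^2/M$ to lie within $O(n^{-1/2})$, in every $L^p$, of deterministic numbers with nonzero limits.

For $\ell=L$ take $b_a=\varphi(y_a)$, with $\varphi$ bounded and $\E[\varphi(X_{L+1})T_L]\ne0$. This suffices because the conditional means of $Z$ and of the bias given $T$ are positive multiples of $T$. Given $\bs b$ for layer $\ell$, Gaussian conditioning yields
\[
\bs H^T\bs b=\frac{\bs b\cdot\bs z}{|\bs X|^2}\bs X+\frac{|\bs b|}{\sqrt N}\,\bs P_{\bs X}^\perp\bs g=c_1\bs X+c_2\bs g+\bs\epsilon .
\]
Here $\bs g$ is standard Gaussian and independent of all units and biases, the numbers $c_1,c_2$ have nonzero limits, and $|\bs\epsilon|$ has bounded moments. By (A3) there is a sine or cosine $\varphi$, of suitable frequency, with $\lim\E[\varphi(c_1X_\ell+c_2g)T_{\ell-1}]\ne0$. Then $\varphi(\bs H^T\bs b)$ serves for layer $\ell-1$.

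Given $\bs X$, $\bs t$ and the other layers, $\bs H$ has density proportional to $\exp(-N|\bs H|^2/2-|\bs t-\bs H\bs X|^2/2\sigma^2)$. Let $\bs u$ be $\bs b$ or $\bs\Xi$, let $\partial$ differentiate in $\bs H$ along the vector field $\bs u\bs X^T/N$, and let $f=(\bs X\cdot\bs x)(\bs u\cdot\bs\xi)/N^2$. The logarithm of the posterior weight has derivative $Nf/\sigma$. Integration by parts gives
\[
\frac N\sigma\E\big\langle(f-\langle f\rangle)^2\big\rangle+\E\langle\partial f\rangle=\E[\langle f\rangle\Upsilon],\qquad
\Upsilon=\begin{cases}\bs b\cdot(\bs z-\hat\rho\,\bs\Xi/\sigma),&\bs u=\bs b,\\ \bs\Xi\cdot\bs z-\hat\rho\,(|\bs\Xi|^2-M)/\sigma,&\bs u=\bs\Xi.\end{cases}
\]
Given $\bs X$, the centered Gaussian vector $\bs z-\hat\rho\,\bs\Xi/\sigma$ is independent of $\bs t$, hence of $\bs b$. So $\|\Upsilon\|_2\le C\sqrt n$ in both cases. Since $f$ and $\partial f$ have bounded moments, $\E\langle(f-\langle f\rangle)^2\rangle\le Cn^{-1/2}$.

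The pair $(\bs b,\bs\xi)$ has the law of $(\bs b,\bs\Xi)$. So for $\bs u=\bs b$ the factor $\bs u\cdot\bs\xi/N$ is a nonzero constant up to $O(n^{-1/2})$, which bounds $\tau$. By \eqref{eq:dev}, $\bs X\cdot\bs x/N=|\bs m|^2/N+o_P(1)$. This stays away from zero with probability tending to one, because $\bs m\cdot\bs H^T\bs b/N=\langle\bs b\cdot\bs z\rangle/N$ has a nonzero limit. The choice $\bs u=\bs\Xi$ now gives $\bs\Xi\cdot(\bs\xi-\langle\bs\xi\rangle)/N\to0$ in probability, hence in $L^2$. Averaging over $\bs\Xi$ given the data yields $\langle\bs\xi\rangle\cdot(\bs\xi-\langle\bs\xi\rangle)/N\to0$, and the second assertion follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(a)]
Let $\mathbb Q$ be the law under which the first $k$ units $x_a$ of $\bs x^{(\ell)}$ are generated as usual but omitted from $\bs H^{(\ell)}\bs x^{(\ell)}$. Under $\mathbb Q$, their incoming rows $\bs w_a$ (absent if $\ell=1$) and outgoing columns $\bs w'_a$ are independent of the rest of the network.

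Consider the projections $\bs w_a\cdot\bs x^{(\ell-1)}$ and $F_a=\bs w'_a\cdot\bs\xi^{(\ell)}/\sigma_\ell$. Given the remaining data, their posterior means $V_a,Y_a$ are independent centered Gaussians, with variances $\rho_{\ell-1}-v_{\ell-1}+o_P(1)$ and $\bar r_\ell$. By Lemma~\ref{lem:rs}, the centered projections of two posterior samples are asymptotically uncorrelated Gaussians with respect to $(\bs w_a,\bs w'_a)$. Compute the mean and variance of the posterior average of a bounded Lipschitz function, as in \cite{df}. This shows that the posterior law of the projections approaches the product of the laws $\cN(V_a,v_{\ell-1})$ and $\cN(Y_a,\alpha_\ell/\sigma_\ell^2-\bar r_\ell)$.

Pass to a subsequence on which the order parameters converge in law under $\mathbb Q$. The true law has density
\[
\Lambda=\exp\Big(\sum_{a\le k}x_aF_a-\frac1{2\sigma_\ell^2}\Big|\sum_{a\le k}x_a\bs w'_a\Big|^2\Big)
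\]
with respect to $\mathbb Q$, and $\bs w'_a\cdot\bs w'_{a'}\to\alpha_\ell1_{a=a'}$. In the limit, averaging over the $F_a$ turns $\Lambda$ into $\prod_a\exp(x_aY_a-r_\ell x_a^2/2)$. This has mean one, so $\Lambda$ is uniformly integrable. We may therefore pass to the limit after tilting the data by $\langle\Lambda\rangle$ and the posterior by $\Lambda/\langle\Lambda\rangle$. The limiting tilt is the likelihood ratio of $Y_a=r_\ell x_a+\cN(0,r_\ell)$ against pure noise. This is the asserted law, with the order parameters computed under $\mathbb Q$.

These order parameters differ from the true ones by $o_P(1)$. Indeed, the likelihood ratio $\Lambda^1\Lambda^2/\langle\Lambda\rangle$ for the data and two posterior samples is tight under the true law, so the overlap concentration under $\mathbb Q$ carries over. Omitting $k$ units changes $\bs\xi^{(\ell)}$ by $O_P(1)$ in norm, and by Lemma~\ref{lem:rs} the same overlaps concentrate at the true order parameters.

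The argument also gives the posterior of the biases $\xi_a^{(\ell-1)}$. It applies to output units too: under $\mathbb Q$ draw $y_1,\dots,y_k$ independently from the reference measure, and take $\Lambda=\prod_ap_{\sigma_L^2}(y_a|z_a)$. Bounded moments give convergence of posterior means and variances. Finally, $v_\ell$ and $\bar r_\ell$ are averages over exchangeable units, so the case $k=2$ gives a law of large numbers for them. As the scalar posterior mean of $\xi/\sigma$ is $\partial_\omega\psi$, the resulting identities are \eqref{eq:FP}.
\end{proof}

\subsection{Analysis--Part 3: Computing the Information Density}

\step1 Adding one observation.
Take arbitrary data about $\bs X$, and let $\E'$ condition on these data and on $\bs X$. A \emph{row} is a fresh $\bs w\sim\cN(0,\mathbf I/N)$ together with $Y\sim p_{\sigma^2}(\cdot|\bs w\cdot\bs X)$. A \emph{strip} is $h\bs X+\bs B(h)$ with $h\le C/n$ and a fresh Brownian motion $\bs B$. Let $P_{\bs x}$ be the law of the new observation when the signal is $\bs x$. For a strip let $Q=P_{\bs m}$. For a row let $Q$ be the law under which $Y\sim p_{\sigma^2+v}(\cdot|\bs w\cdot\bs m)$. The increment of the information density and its surrogate are
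\[
\Delta=\log\frac{\dd P_{\bs X}}{\dd\langle P_{\bs x}\rangle},\qquad\Delta^\circ=\log\frac{\dd P_{\bs X}}{\dd Q}.
\]
For a strip, $\Delta^\circ=(\bs X-\bs m)\cdot\bs B(h)+hN\hat e/2$. Both $\Delta$ and $\Delta^\circ$ have bounded moments. Their negative parts have exponential tails, and convexity of $t(\log t)_+^p$ with data processing reduces their positive parts to Gaussian likelihood ratios.

\begin{lemma}\label{lem:probe}
For rows and strips, $\E|\E'(\Delta-\Delta^\circ)|\le C\tau$ and $\E(\Delta-\Delta^\circ)^2\le C\tau^{1/4}$. For a row and any $e\in[0,\rho]$,
\begin{equation}\label{eq:drift}
\E'\Delta^\circ=\cI+\partial_\rho\cI\,(\hat\rho-\rho)+\partial_e\cI\,(\hat e-e)-\Def+O_{L^1}(\tau),\qquad c(v-e)^2\le\Def\le C(v-e)^2,
\end{equation}
where $\cI$ and its derivatives are evaluated at $(\rho,e)$.
\end{lemma}

\begin{proof}
Let $\Lambda_{\bs x}=\dd P_{\bs x}/\dd Q$ and $\Lambda=\langle\Lambda_{\bs x}\rangle$, so that $\Delta^\circ-\Delta=\log\Lambda$. Since $\E\log\Lambda\ge0$, it suffices for the first claim to bound the positive part of $\E'\log\Lambda$.

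Let $\mathcal A=\{\bs x:|\vartheta_3|\le\sigma^2/4\}$, a set determined by the data. Then $\mathbb P(\bs X\notin\mathcal A)\le C\tau$, and $\E'\log\Lambda\le\E'\Delta^\circ\le C$. For $\bs X\in\mathcal A$, split $\Lambda=\Lambda_{\rm in}+\Lambda_{\rm out}$ according to whether $\bs x\in\mathcal A$, and use
\[
\log\Lambda\le\Lambda_{\rm in}-1+\Lambda_{\rm out}/\Lambda_{\rm in}.
\]
The last term has expectation at most $\mathbb P(\bs X\notin\mathcal A)$ on $\{\bs X\in\mathcal A\}$. Also $\E'\Lambda_{\rm in}=\langle1_{\mathcal A}\E_Q[\Lambda_{\bs x}\Lambda_{\bs X}]\rangle$.

We claim that $\E_Q[\Lambda_{\bs x}\Lambda_{\bs X}]$ is a function of $\bs\vartheta$ that equals $1$ at zero and has two bounded derivatives along the segment from zero. For a strip it is $e^{hN\vartheta_2}$. For a row it is the mean of $\int p_{\sigma^2}(\cdot|z)p_{\sigma^2}(\cdot|z')/p_{\sigma^2+v}(\cdot|\omega)$ over the Gaussian vector $(\omega,z,z')=(\bs w\cdot\bs m,\bs w\cdot\bs X,\bs w\cdot\bs x)$. At $\bs\vartheta=0$, $z'-\omega$ is an independent $\cN(0,v)$ variable, so the mean is $1$. Two derivatives in the covariance cost four derivatives in $(\omega,z,z')$, which insert factors controlled by \eqref{eq:env}. By data processing, the $L^p$ norm under $p_{\sigma^2+v}(\cdot|\omega)$ satisfies
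\[
\Big\|\frac{p_{\sigma^2}(\cdot|z)}{p_{\sigma^2+v}(\cdot|\omega)}\Big\|_p^2\le C\exp\frac{(p-1)(z-\omega)^2}{pv+\sigma^2}.
\]
Along the segment, $z-\omega$ and $z'-\omega$ have variance at most $v+\sigma^2/4$. For $p$ slightly above $2$, the right side therefore has a bounded moment of some order above one. H\"older's inequality proves the claim.

Now $|\langle1_{\mathcal A}\bs\vartheta\rangle|=|\langle1_{\mathcal A^c}\bs\vartheta\rangle|\le C\langle|\bs\vartheta|^2\rangle$, so $\E'\Lambda_{\rm in}-1\le C\langle|\bs\vartheta|^2\rangle$. This proves the first bound. Pinsker's inequality then gives $\E|\log\Lambda|\le C\sqrt\tau$, and interpolation with the third moment gives the second.

For a row put $q=|\bs m|^2/N$, so that $\bar\rho=q+v$ and $\hat\rho=q+2\hat p+\hat e$. By \eqref{eq:env}, $\E'\Delta^\circ$ is a smooth function of $(q,v,\hat p,\hat e)$. For $q,v>0$ it is at least $\cI(\hat\rho,\hat e-\hat p^2/q)$, the value obtained with the true conditional law of $Y$ given $\omega$. Equality holds at $(\hat p,\hat e)=(0,v)$, so the gradients agree there. By continuity, for all $q,v\ge0$,
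\begin{equation}\label{eq:drift0}
\E'\Delta^\circ=\cI(\bar\rho,v)+\nabla\cI(\bar\rho,v)\cdot(\hat\rho-\bar\rho,\hat e-v)+O\big(\hat p^2+(\hat e-v)^2\big).
\end{equation}
Subtract this from the affine expression in \eqref{eq:drift}. By Taylor's formula, \eqref{eq:strict} and Young's inequality, the difference lies in $[c(v-e)^2,C(v-e)^2]$ up to $O_{L^1}(\tau)$. Define $\Def$ by clipping it to that interval.
\end{proof}

When $\ell<L$, we henceforth add $\log[p(Y|x_a^{(\ell+1)})/p_{\sigma^2}(Y|z_a)]$ to both increments of row $a$. This replaces $\cI$ by $I_\ell$ in \eqref{eq:drift} and changes nothing else.

\step2 Exchanging strips for rows.
Give layer $\ell$ the $M$ independent strips $(s/M)\bs X+\bs B_i(s/M)$, $1\le i\le M$. Observed up to \emph{level} $s=r$, they amount to SNR $r$. Consider these strips together with the side observations of $\bs x^{(1)},\dots,\bs x^{(\ell)}$. Let $\cJ_\ell(r)$ be the logarithm of their density given the network over their density given only the weights. Let $\cJ$ be the corresponding quantity for $\bs y$ and all side observations, with the numerator conditioned on the weights and $\bs x^{(1)},\dots,\bs x^{(L)}$. Without side observations,
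\begin{equation}\label{eq:J}
\cJ=\log\frac{p(\bs y|\bs z^{(L)})}{p(\bs y|\{\bs H^{(\ell)}\})}.
\end{equation}

Let $\Phi_n$ be the potential with $N_\ell/n$ in place of $a_\ell$ and with the given side observations. A \emph{path} is a vector $\bs r$ in which each $r_\ell$ lies in the range of $e\mapsto2(M/N)\partial_eI_\ell(e,\theta_{\ell+1}+r_{\ell+1})$. We call this range the admissible interval. Its points are \emph{lines} of layer $\ell$. By \eqref{eq:strict}, paths stay in a compact subset of $(0,\infty)^L$, and the inverse map $e(r)$ is Lipschitz.

Fix $\ell$ and $r_{\ell+1}$. Row $i$ consists of the $i$th row of $\bs H^{(\ell)}$ and its output. The output is $y_i$ if $\ell=L$. Otherwise it is the $i$th coordinate of the side observation and of the strips of layer $\ell+1$, at level $r_{\ell+1}$. Let $\cD_i(r)$ consist of the lower weights, the side observations up to layer $\ell$, the rows $1,\dots,i-1$, and the strips $i+1,\dots,M$ at level $r$. A subscript $i$ refers to these data, and we always write $u=M-i$.

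Let $J_i(r)$ be the information density of $\cD_i(r)$ together with row $i$, and $J_0(r)=\cJ_\ell(r)$. Then $J_i-J_{i-1}=\Delta_i^{\rm row}-\Delta_i^{\rm strip}$. The endpoint $J_M$ equals $\cJ_{\ell+1}(r_{\ell+1})$, or $\cJ$ if $\ell=L$, and does not depend on $r$.

Apply Lemma~\ref{lem:probe} with $e=e(r)$. The strip has drift $Nr\hat e/2M=\partial_eI_\ell\,\hat e$, so the terms in $\hat e$ cancel. With $g(r)=\max_e[I_\ell-Nre/2M]$ we obtain
\begin{align}
J_M&=J_i(r)+u\,g(r)+W_i(r)-S_i(r),\qquad S_i=\sum_{i'>i}\Def_{i'},\label{eq:line}\\
W_i&=\sum_{i'>i}(\zeta^{\rm row}_{i'}-\zeta^{\rm strip}_{i'})+u\,\partial_\rho I_\ell\,(\hat\rho-\rho)+R_i,\qquad\zeta=\Delta^\circ-\E'\Delta^\circ.\label{eq:W}
\end{align}
Centered row increments are martingale differences in increasing order of $i$, given the lower network and the strips of layer $\ell$. Centered strip increments are martingale differences in decreasing order, given the network and the rows. By Lemma~\ref{lem:probe} and Doob's inequality,
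\begin{equation}\label{eq:R}
\E\max_{u\le U}|R_i|\le C\sum_{u<U}\tau_i+C\Big(\sum_{u<U}\tau_i^{1/4}\Big)^{1/2}.
\end{equation}

The data $\cD_i(r)$ contain an observation $h\bs X+\sqrt h\,\bs g$ with $Nh\ge cu$. Integration by parts in $\bs g$ gives
\[
\sqrt h\,\E[\bs X^T\bs C\bs X]=\E\big[(\bs g\cdot\bs X)(\bs X\cdot\bs m-|\bs X|^2+Ne)\big].
\]
The last factor is $N(\bar\rho-\hat\rho+\hat p+e-v)$. So $\tau_i\le Cu^{-1/2}(\|v_i-e\|_2+\sqrt{\tau_i})+1/n$, and hence
\begin{equation}\label{eq:tau}
\tau_i\le\frac{C\|v_i-e\|_2}{\sqrt{u+1}}+\frac C{u+1},\qquad\E\max_{u\le U}|W_i|\le C\sqrt U.
\end{equation}
Summing \eqref{eq:line} at $i=0$ over the layers gives, for every path,
\begin{equation}\label{eq:path}
\cJ=n\Phi_n(\bs r)+\cW(\bs r)-\cS(\bs r),\qquad\cS\ge0,\quad\E|\cW|\le C\sqrt n.
\end{equation}
Here the \emph{defect} $\cS$ is the sum of the $S_0$. The term $\cW$ is the sum of the $W_0$ and of the centered i.i.d.\ sum $\cJ_1(r_1)-N_1I_0(\theta_1+r_1)$.

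\step3 Finding a line of small defect.
Let $\delta>0$ be a function on the admissible interval with Lipschitz constant $o(1)$. Take a deterministic grid of at most $\Gamma\le n$ lines that has a point within $\delta(s)$ of every $s$. Let $\nu\ge n^{2/5}$. For a grid line $r$ and $i<M$, put
\[
d=\delta(r)+\sqrt{\nu/u},
\]
and call grid lines within $4d$ of $r$ its \emph{neighbors} at step $i$. Let $\eta_i(r)$ be the maximum, over neighbors $r'\ne r$, of the average of $[\mathrm{sgn}(r'-r)(\hat e_i(s)-v_i(r))]_+$ over $s$ between $r$ and $r'$. Put $\eta_M=0$ and $E_i(r)=\sum_{i'>i}\eta_{i'}(r)^2$.

For nested data, with primes marking the larger data,
\begin{equation}\label{eq:mono}
v'-v\le\bar\rho'-\bar\rho-2\bs m\cdot(\bs m'-\bs m)/N,
\end{equation}
and the right side has mean square $O(\tau)$. With \eqref{eq:dev} and \eqref{eq:tau} this gives
\begin{equation}\label{eq:eta}
\E\eta_i(r)^2\le C\sum_{r'}\Big(\tau_i(r)+\frac1{r'-r}\int_r^{r'}\tau_i(s)\,\dd s\Big),\qquad\E\max_{u\le U}E_i(r)\le C\Gamma\sqrt U.
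\end{equation}

\begin{lemma}\label{lem:grid}
Outside a negligible event the following holds. Suppose that for all grid lines $r$, all $0\le i<M$ and all neighbors $r'$,
\begin{equation}\label{eq:star}
|W_i(r)-W_i(r')|+(E_i(r)+E_i(r'))\log n\le ud^2.
\end{equation}
Then some grid line satisfies $S_0(r)\le C(n\delta(r)^2+\nu\log n)$.
\end{lemma}

\begin{proof}
By It\^o's formula, as the level moves from $r$ to $r'$ the information density of $\cD_i$ changes by $(Nu/2M)\int_r^{r'}\hat e_i(s)\,\dd s$ plus a martingale of quadratic variation at most $Cud$. Since $ud^3\ge cn^{1/10}$, this martingale and the increments $\Delta_i^{\rm row}$ are bounded by $ud^2$ outside a negligible event. Now use \eqref{eq:line}, $g'(r)=-Ne(r)/2M$, and the Lipschitz continuity of $e$. For $1\le i<M$ we get
\begin{equation}\label{eq:vert}
S_i(r')-S_i(r)\le\frac{Nu}{2M}(r'-r)\big(v_i(r)-e(r)\big)+Cud\,(d+\eta_i(r)).
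\end{equation}

For a constant $C_0$ to be chosen, let $\Psi_i(r)=S_i(r)-C_0E_i(r)-C_0u\delta(r)^2$, and let $r$ minimize $\Psi_i$ over the grid. We have $|\delta(r')^2-\delta(r)^2|=o(d^2)$. So for large $n$, \eqref{eq:star} and minimality show that the left side of \eqref{eq:vert} is at least $-2ud^2$.

If $r\pm2d$ is admissible, there is a neighbor on that side at distance at least $d/2$. Then \eqref{eq:vert} gives $\pm(v_i(r)-e(r))\ge-C(d+\eta_i(r))$. If it is not admissible, $e(r)$ is within $Cd$ of $0$ or $\rho$ respectively, and the same inequality follows from $0\le v_i\le\rho+n^{-1/3}$. Hence
\[
\Def_i(r)\le C\big(\delta(r)^2+\eta_i(r)^2+\nu/u\big),
\]
with $C$ independent of $C_0$. Take $C_0$ to be this constant. Then $\min\Psi_{i-1}\le\min\Psi_i+C\nu/u$. Since $\min\Psi_{M-1}\le C$, we get $\min\Psi_0\le C\nu\log n$. Finally, \eqref{eq:star} at $i=0$ bounds $E_0(r)$.
\end{proof}

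\step4 The leading order.
Take $\delta=n^{-\epsilon}$ and $\nu=n^{3/4}$. Choose a grid for $r_L$, then a grid for $r_{L-1}$ for each of its points, and so on. There are $O(n^{L\epsilon})$ grid paths. For small $\epsilon$, Markov's inequality with \eqref{eq:tau} and \eqref{eq:eta} gives \eqref{eq:star} on all these grids with probability $1-O(n^{-c})$. Applying Lemma~\ref{lem:grid} from the top layer down, we find a path with $\cS\le Cn^{1-c}$. On the same kind of event, $|\cW|\le n^{3/4}$ on all grid paths.

By \eqref{eq:path}, $\cJ\ge n\min\Phi_n-Cn^{1-c}$ with probability $1-O(n^{-c})$. The complement is controlled by $\E e^{-\cJ}\le1$. Conversely, a minimizer of $\Phi_n$ is a path, and there $\cJ\le n\min\Phi_n+\cW$. Therefore
\begin{equation}\label{eq:first}
\E|\cJ-n\min\Phi_n|\le Cn^{1-c},\qquad\E\cS(\bs r)\le n\big(\Phi_n(\bs r)-\min\Phi_n\big)+Cn^{1-c}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:1}(b)]
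Let $(\bs e^*,\bs r^*)$ be the phase and $(\bs e,\bs r)$ a subsequential limit. By the envelope theorem, $\min\Phi$ has right derivative $a_Le_L^*/2$ in $\theta_L$ at zero, and derivative $I_L(e_L^*)$ in $a_{L+1}$.

A side observation of SNR $\theta_L$ increases $\cJ/n$ by $(a_L/2)\int_0^{\theta_L}\hat e\,\dd\theta+o_P(1)$. By \eqref{eq:mono}, Lemma~\ref{lem:rs} and the argument for \eqref{eq:tau}, this is at most $a_L\theta_Lv_L/2+o_P(1)$. Using \eqref{eq:first} and letting $\theta_L\downarrow0$ gives $e_L\ge e_L^*$ almost surely.

Next, $\E\cJ$ is concave in $N_{L+1}$, being the information in conditionally i.i.d.\ observations. By \eqref{eq:first} its increment tends to $I_L(e_L^*)$. By Lemma~\ref{lem:probe} and \eqref{eq:drift0}, the increment also tends to $\E I_L(e_L)$. Since $I_L$ is strictly increasing, $e_L=e_L^*$. Lemma~\ref{lem:phase}(ii) finishes the proof.
\end{proof}

\section{Asymptotic Analysis for Multi-Phase Case}\label{sec:multi}

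\subsection{Results for Exact MMSE Estimator at Coexistence}

Suppose now that
\begin{equation}\label{eq:window}
N_\ell=a_\ell n+\gamma_\ell\sqrt n+o(\sqrt n),\qquad1\le\ell\le L+1,
\end{equation}
and that every phase is \emph{nondegenerate}, meaning that the Hessian of $\Phi$ is positive definite there. There are then finitely many phases, ordered as $\bs r^1<\dots<\bs r^K$. A superscript $j$ denotes evaluation at phase $j$, as in $\iota_\ell^j=\iota_\ell(e_\ell^j,r_{\ell+1}^j)$. Define
\begin{equation}\label{eq:lambda}
\lambda^j_{L+1}=0,\qquad\lambda_\ell^j=\alpha_\ell\Big(\frac{\partial I_\ell}{\partial\rho_\ell}(e^j_\ell,r^j_{\ell+1})+\lambda^j_{\ell+1}\frac{\partial\rho_{\ell+1}}{\partial\rho_\ell}\Big),\qquad
\chi_\ell^j=\iota_\ell^j+\lambda^j_{\ell+1}X_{\ell+1}^2.
\end{equation}
The derivatives vary the variance of $Z_\ell$ at fixed $e,r$, and terms multiplied by $\lambda_{L+1}$ are absent. Let $\bs G\in\mathbb R^K$ be Gaussian with
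\begin{subequations}\label{eq:G}
\begin{align}
\E G_j&=\sum_{\ell=0}^L\gamma_{\ell+1}I_\ell^j-\frac12\sum_{\ell=1}^L\gamma_\ell r_\ell^je_\ell^j,\\
\Cov(G_j,G_{j'})&=\sum_{\ell=0}^La_{\ell+1}\Cov(\chi_\ell^j,\chi_\ell^{j'})-\sum_{\ell=1}^La_\ell\,r_\ell^j\,e_\ell^{j'},\qquad j\le j'.
\end{align}
\end{subequations}

\begin{theorem}[Decoupling at coexistence]\label{th:2}
Under these assumptions, \eqref{eq:G} defines a Gaussian law, and $\bs G$ almost surely has a unique smallest coordinate. Let $p_j$ be the probability that it is $G_j$. Then
\[
(\bs v,\bar{\bs r})\Longrightarrow\sum_{j=1}^Kp_j\,\delta_{(\bs e^j,\bs r^j)},\qquad\frac{\cJ-n\min\Phi}{\sqrt n}\Longrightarrow\min_jG_j,
\]
with $\cJ$ as in \eqref{eq:J}. Thus Theorem~\ref{th:1}(a) holds along the whole sequence, with one random phase shared by all units of all layers.
\end{theorem}

\rem3 An input and its estimate behave as in an AWGN channel whose noise variance equals $1/r_1^j$ with probability $p_j$. The average MSE tends to $\sum_jp_je_1^j$. For $K=2$,
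\[
p_1=\mathrm Q\big(\E(G_1-G_2)/\sqrt{\Var(G_1-G_2)}\big),
\]
where $\mathrm Q$ is the Gaussian tail function.

\rem4 If all $\gamma_\ell=0$, then $\bs G$ is centered. For $K\ge2$ every $p_j$ is then at most $1/2$, and two phases have probability $1/2$ each. The squared error of the exact MMSE estimator does not concentrate.

\subsection{Proof of the Selection Rule}

In Steps 1 and 2 we allow side observations whose SNRs are within $O(n^{-1/2})$ of fixed values, and $\Phi$ is the corresponding limiting potential. We assume $N_\ell=a_\ell n+O(\sqrt n)$ and that the minimizers $\bs r^j$ of $\Phi$ are nondegenerate. By \eqref{eq:grad} and \eqref{eq:strict}, $\Phi_n-\Phi$ and its gradient are $O(n^{-1/2})$ on compact subsets of $(0,\infty)^L$.

\step1 Paths near a phase.
Call a path \emph{central} if it is within $O(n^{-1/8})$ of a phase. For such a path, \eqref{eq:first}, \eqref{eq:drift} and \eqref{eq:tau} give, in each layer,
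\begin{equation}\label{eq:central}
\sum_i\E(v_i-e)^2\le Cn^{1-c},\qquad\sum_i\tau_i\le Cn^{1/2-\kappa},
\end{equation}
for some $0<\kappa\le1/16$. After decreasing $\kappa$, two central paths near the same phase satisfy
\begin{equation}\label{eq:equi}
\E\max_i|W_i-W_i'|\le Cn^{1/2-\kappa}\ \text{ in each layer},\qquad\E|\cW-\cW'|\le Cn^{1/2-\kappa}.
\end{equation}
This holds even if their values of $\theta_1$ differ by $O(n^{-1/2})$, the side observations being coupled through one Brownian motion.

To prove \eqref{eq:equi}, compare each path with their coordinatewise minimum, so that the data are nested. Then $\E|\bs m_i-\bs m_i'|^2/N=|\E v_i-\E v_i'|$. By \eqref{eq:central}, the average of $\E|v_i-v_i'|$ over $i$ is $O(n^{-c})$. The derivative bounds of Part 1 and the explicit form of the strip surrogate give
\[
\E(\zeta_i-\zeta_i')^2\le C\big(|\bs r-\bs r'|+\E|v_i-v_i'|+1/n\big)^{1/2}.
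\]
Doob's inequality now handles the martingales in \eqref{eq:W}. The remainder is controlled by \eqref{eq:R}, the norm term by \eqref{eq:norm} and the smoothness of $I_\ell$, and the input term by independence.

\step2 Some phase has a small defect.

\begin{lemma}\label{lem:min}
For deterministic $\bs r_n^j=\bs r^j+O(n^{-1/2})$, we have $\min_j\cS(\bs r_n^j)=o_P(\sqrt n)$.
\end{lemma}

\begin{proof}
Build the grids from the top layer down. Given $r_{\ell+1},\dots,r_L$, let $\varrho(s)$ be the distance from $(s,r_{\ell+1},\dots,r_L)$ to the nearest $(r^j_\ell,\dots,r_L^j)$. Take
\[
\delta(s)=n^{-\epsilon}\big(n^{-1/4}+\varrho(s)\big),\qquad\nu=n^{1/2-\kappa/2}.
\]
Each grid needs $O(n^\epsilon\log n)$ points, so there are $\Gamma\le n^{2L\epsilon}$ grid paths. We check \eqref{eq:star} in three cases, using $ud^2\ge u\delta^2+\nu$. In each case we bound the expected maximum over $i$ of its left side.
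\begin{itemize}
\item If $u\le n^{7/8}$, the bound is $C\Gamma n^{7/16}\log n$ by \eqref{eq:tau} and \eqref{eq:eta}. We compare it with $\nu$.
\item If $u>n^{7/8}$ and $\varrho(r)\ge n^{-1/8}$, the bound is $C\Gamma\sqrt n\log n$, whereas $u\delta^2\ge n^{5/8-2\epsilon}$.
\item If $u>n^{7/8}$ and $\varrho(r)<n^{-1/8}$, then $d=o(n^{-1/8})$. So $r$, $r'$, their neighbors at such steps, and all lines in between belong to central paths. By \eqref{eq:eta}, \eqref{eq:central} and \eqref{eq:equi}, with the first case covering the last $n^{7/8}$ terms of $E_i$, the bound is $C\Gamma n^{1/2-\kappa}\log n$. We compare it with $\nu$.
\end{itemize}
For small $\epsilon$, Markov's inequality and a union bound over pairs of lines give \eqref{eq:star} on all grids with probability tending to one.

Lemma~\ref{lem:grid} then yields a grid path $\bs r$ with $\cS(\bs r)\le Cn^{1-2\epsilon}\varrho^2+o(\sqrt n)$, where $\varrho$ is now its distance to the nearest phase $\bs r^j$. Nondegeneracy gives $n(\Phi_n(\bs r)-\Phi_n(\bs r_n^j))\ge cn\varrho^2-C$. Subtracting two instances of \eqref{eq:path}, we get
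\[
0\le\cS(\bs r_n^j)\le o(\sqrt n)-\tfrac c2n\varrho^2+|\cW(\bs r)-\cW(\bs r_n^j)|.
\]
With probability tending to one, the last term is at most $n^{5/8}$ on all grid paths, which forces $\varrho\le n^{-1/8}$. It is $o_P(\sqrt n)$ uniformly over the central grid paths, by \eqref{eq:equi}.
\end{proof}

Return to the setting of Theorem~\ref{th:2}, and let $G_{n,j}=[n\Phi_n(\bs r^j)-n\min\Phi+\cW(\bs r^j)]/\sqrt n$, computed without side observations. Let $\cJ(s)$ be the information density with $\theta_1=s/\sqrt n$. Since $I_0'(r_1^j)=e_1^j/2$, Lemma~\ref{lem:min}, \eqref{eq:path} and \eqref{eq:equi} give, for each $s\ge0$,
\begin{equation}\label{eq:second}
\frac{\cJ(s)-n\min\Phi}{\sqrt n}=\min_j\Big(G_{n,j}+\frac{a_1e_1^j}2s\Big)+o_P(1).
\end{equation}

\step3 Every phase has a small defect before the last rows.
Fix $j$ and $\beta\in(0,1)$. Keep only the first $M'=\lfloor(1-\beta)N_{L+1}\rfloor$ outputs. Treat the remaining strips of layer $L$, at level $r_L^j$, as a side observation. Let $g_L(r_L)$ be the last term of \eqref{eq:Phi}. It is convex, with positive second derivative near $r_L^j$. In the variables $\tilde{\bs r}=(r_1,\dots,r_{L-1},r_L+\beta r_L^j)$, the new potential is, up to a constant,
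\[
\Phi(\tilde{\bs r})+\Big[(1-\beta)\,g_L\Big(\frac{r_L}{1-\beta}\Big)+\beta g_L(r_L^j)-g_L(\tilde r_L)\Big].
\]
The bracket is nonnegative and vanishes only at $\tilde r_L=r_L^j$. By Lemma~\ref{lem:phase}(iii), the only minimizer is $\tilde{\bs r}=\bs r^j$, and it is nondegenerate.

The path of the new model with $r_L=r_L^jM'/N_{L+1}$ and lower coordinates $r_\ell^j$ is the original path $\bs r^j$, stopped after $M'$ steps of the top layer. Lemma~\ref{lem:min} therefore shows that, for \emph{every} $j$, the defects in the lower layers and in the first $M'$ top steps sum to $o_P(\sqrt n)$.

\step4 The joint Gaussian limit.
We use the martingale central limit theorem \cite[Cor.~3.1]{hh} conditionally on the initial $\sigma$-field, in the following form. Consider a martingale with $O(n)$ increments whose fourth moments are $O(n^{-2})$. If its predictable covariance converges in probability to a constant matrix, then its conditional characteristic function converges in probability to the corresponding Gaussian one.

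Define $\bs F_\ell\in\mathbb R^K$ as follows: $\sqrt nF_\ell^j$ is the part of $\cW(\bs r^j)$ coming from the input and from layers below $\ell$, plus $\lambda_\ell^jN_\ell(\hat\rho_\ell-\rho_\ell)$. Thus $F_{L+1}^j=\cW(\bs r^j)/\sqrt n$. The vector $\bs F_1$ is an i.i.d.\ sum with limiting covariance $a_1\Cov(\chi_0^j,\chi_0^{j'})$.

The recursion \eqref{eq:lambda} cancels the terms linear in $\hat\rho_\ell-\rho_\ell$. So \eqref{eq:W}, \eqref{eq:R} and \eqref{eq:central} give
\begin{equation}\label{eq:deconv}
\bs F_{\ell+1}+\bs M_\ell^{\rm strip}=\bs F_\ell+\bs M_\ell^{\rm row}+o_P(1).
\end{equation}
Here $\bs M^{\rm strip}_\ell$ has increments $\zeta_i^{\rm strip}/\sqrt n$. The increments of $\bs M_\ell^{\rm row}$ are the conditionally centered variables $(\Delta_i^{\circ,\rm row}+\lambda_{\ell+1}(x_i^{(\ell+1)})^2)/\sqrt n$.

The data of different phases are nested, by Lemma~\ref{lem:phase}(iii). Hence \eqref{eq:dev} and \eqref{eq:central} show that, for $j\le j'$, the quantities $\bs X\cdot\bs m_i^j/N$ and $\bs m_i^j\cdot\bs m_i^{j'}/N$ tend to $\rho_\ell-e_\ell^j$ in $L^2$, on average over $i$. These limits are the covariances of $Z_\ell$ and the $V_\ell(e_\ell^j)$. The predictable covariances of $\bs M^{\rm row}_\ell$ and $\bs M^{\rm strip}_\ell$ therefore tend to $a_{\ell+1}\Cov(\chi_\ell^j,\chi_\ell^{j'})$ and $a_\ell r_\ell^je_\ell^{j'}$.

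On each side of \eqref{eq:deconv} the two terms are asymptotically independent. On the right, $\bs F_\ell$ depends only on the lower network and the strips up to layer $\ell$. All of these can be put in the initial $\sigma$-field of the row martingale.

On the left, let first $\ell<L$. By \eqref{eq:line} and Step 3, $\bs F_{\ell+1}$ is, up to $o_P(1)$, a function of the $\cJ_{\ell+1}(r^j_{\ell+1})$ and of $\hat\rho_{\ell+1}$. These do not involve the strip noises of layer $\ell$, so they can be put in the initial $\sigma$-field of the strip martingale. For $\ell=L$, argue in the same way with $J_{M'}(r_L^j)$ and the strips $i\le M'$. By \eqref{eq:tau}, the omitted steps contribute $O(\sqrt\beta)$ in $L^1$, and we let $\beta\downarrow0$.

Take characteristic functions in \eqref{eq:deconv} and divide by the Gaussian factor on the left. By induction and L\'evy's continuity theorem, $\bs F_{L+1}$ converges to a centered Gaussian with the covariance in \eqref{eq:G}. The envelope theorem gives $\sqrt n(\Phi_n(\bs r^j)-\min\Phi)\to\E G_j$. Thus $\bs G_n\Rightarrow\bs G$, and \eqref{eq:second} proves the assertion about $\cJ$.

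\step5 Reading off the phase.
Let $\hat e(s)$ and $\bs m(s)$ refer to the input layer with $\theta_1=s/\sqrt n$. It\^o's formula gives
\begin{equation}\label{eq:slope}
\frac{\cJ(s')-\cJ(s)}{\sqrt n}=\frac{a_1}2\int_s^{s'}\hat e(t)\,\dd t+o_P(1).
\end{equation}
The martingale $\bs m$ has quadratic variation $\operatorname{tr}\bs C^2\,\dd\theta_1$, and $\E\operatorname{tr}\bs C^2\le Cn^{3/2}$ by Lemma~\ref{lem:rs}. Hence
\begin{equation}\label{eq:cont}
\E|\bs m(s')-\bs m(s)|^2\le Cn|s'-s|,\qquad\E|\hat e(s')-\hat e(s)|\le C|s'-s|^{1/2}.
\end{equation}
Let $f(s)=\min_j(G_j+a_1e_1^js/2)$. By \eqref{eq:second}, \eqref{eq:slope}, \eqref{eq:cont} and Fatou's lemma, $\E|f(s+t)-2f(s)+f(s-t)|\le Ct^{3/2}$ for $0<t<s$. So for every choice of the $\gamma_\ell$, $f$ is almost surely differentiable at each fixed $s>0$.

Suppose that $\min_jG_j$ is attained twice with positive probability. Gaussian coordinates that tie with positive probability coincide almost surely. So there is a set of at least two identical coordinates which, with positive probability, lies below all the others by a fixed margin. Decrease $\gamma_{L+1}$ by a small $t>0$. This subtracts $tI_L(e_L^j)$ from $G_j$. Within the set, the phase with the largest errors then wins at $s=0$, while the one with the smallest errors wins for large $s$. The first switch occurs at a deterministic $s>0$ of order $t$. For small $t$ it is a kink of $f$ with positive probability, a contradiction.

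Let $j_n$ minimize $G_{n,j}$. As the limit has no ties, $j_n$ also attains the minimum in \eqref{eq:second} with probability tending to one, when $n\to\infty$ and then $s\downarrow0$. Now \eqref{eq:second}, \eqref{eq:slope} and \eqref{eq:cont} give $\hat e(0)=e_1^{j_n}+o_P(1)$. By Lemma~\ref{lem:rs}, the same holds for $v_1$. Theorem~\ref{th:1}(a) and Lemma~\ref{lem:phase}(ii) identify all the other order parameters. This proves Theorem~\ref{th:2}. \hfill$\square$

\subsection{Coexistence at Every Depth}

\begin{proposition}\label{pr:ex}
Fix any depth and any lower layers satisfying (A1)--(A3) such that $X_L$ takes finitely many values. Let $\bs y=\bs t^{(L)}$. For almost every sufficiently small $\sigma_L$, there is an $a_{L+1}$ at which there are at least two phases and all phases are nondegenerate.
\end{proposition}

\begin{proof}
Remove the last term from \eqref{eq:Phi}, put $r_L=e^t$, and let $\phi(t)$ be the minimum over $r_1,\dots,r_{L-1}$. Then $0<\phi\le a_LH(X_L)$ and $\phi(-\infty)=0$, so $\phi$ is not convex. Here $I_L(e)=\frac12\log(1+e/\sigma_L^2)$. As in Lemma~\ref{lem:phase}(i), phases correspond to the minimizers of
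\[
\phi(t)+a_L\sigma_L^2e^t/2-a_{L+1}t/2 .
\]
For small $\sigma_L$ the sum of the first two terms is not convex. If the minimizer were unique for every $a_{L+1}>0$, it would move continuously from $-\infty$ to $\infty$. That sum would then have a supporting line everywhere, a contradiction.

At a phase, the Hessian of $\Phi$ is positive semidefinite and tridiagonal, and by \eqref{eq:strict} its entries next to the diagonal are nonzero. A null vector with last coordinate zero must therefore vanish, so the leading block of size $L-1$ is positive definite. The phase thus lies on one of countably many smooth branches of nondegenerate critical points in $r_1,\dots,r_{L-1}$. The values $\phi_i(t)$ along these branches depend on neither $\sigma_L$ nor $a_{L+1}$. At a degenerate phase, the second and third derivatives of $\phi_i(t)+a_L\sigma_L^2e^t/2$ both vanish. Then $\sigma_L^2$ is a critical value of $-2e^{-t}\phi_i''(t)/a_L$. By Sard's theorem, such values form a null set.
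\end{proof}

For example, take uniform $\pm1$ inputs, sign activations in all hidden layers, parameters as in Proposition~\ref{pr:ex}, and $N_\ell=\lfloor a_\ell n\rfloor$. Theorems~\ref{th:1} and~\ref{th:2} give
\[
x_1^{(1)}\operatorname{artanh}\langle x_1^{(1)}\rangle\Longrightarrow\sum_jp_j\,\cN(r_1^j,r_1^j),\qquad p_j\le\tfrac12 .
\]
The variance of this law exceeds its mean, whereas the two are equal for every single AWGN channel. So the single-channel statement of \cite{zzy} fails here, whichever solution of \eqref{eq:FP} is used.

\section{Conclusions}

We have described the exact MMSE estimator of the ML-GLM at arbitrary fixed depth, without the replica assumptions. The analysis shows that: 1) the posterior decouples into scalar channels in every layer; 2) a single phase fixes these channels, as predicted in \cite{zzy}; 3) coexisting nondegenerate phases give a mixture, with a phase common to all layers and weights determined by \eqref{eq:G}.

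Some cases are not settled. If several phases coexist and one is degenerate, Theorem~\ref{th:1}(a) applies but we do not identify the mixing law. The proofs also use Gaussian weights and (A1)--(A3), so they do not cover noiseless layers or even activations.

\begin{thebibliography}{99}
\bibitem{manoel} A. Manoel, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Multi-layer generalized linear estimation,'' arXiv:1701.06981, 2017.
\bibitem{tanaka} T. Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{gv} D. Guo and S. Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{zzy} H. Zhang, Q. Zou, and H. Yang, ``Estimation for high-dimensional multi-layer generalized linear model -- Part I: The exact MMSE estimator,'' arXiv:2007.09826, 2020.
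\bibitem{rp} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{bmdk} J. Barbier, N. Macris, M. Dia, and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{bkmmz} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 116, 2019.
\bibitem{reeves} G. Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' arXiv:1710.04580, 2017.
\bibitem{gabrie} M. Gabri\'e, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, and L. Zdeborov\'a, ``Entropy and mutual information in models of deep neural networks,'' arXiv:1805.09785, 2018.
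\bibitem{cx} H.-B. Chen and J. Xia, ``Free energy of multi-layer generalized linear models,'' arXiv:2108.12615, 2021.
\bibitem{gb} C. Gerbelot and R. Berthier, ``Graph-based approximate message passing iterations,'' \emph{Inf. Inference}, vol. 12, 2023.
\bibitem{bp} J. Barbier and D. Panchenko, ``Strong replica symmetry in high-dimensional optimal Bayesian inference,'' arXiv:2005.03115, 2020.
\bibitem{ss} M. S\'aenz and P. Sur, ``Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out,'' arXiv:2601.00091, 2026.
\bibitem{ik} G. Iacobelli and C. K\"ulske, ``Metastates in finite-type mean-field models: Visibility, invisibility, and random restoration of symmetry,'' arXiv:1003.4417, 2010.
\bibitem{bm} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Relat. Fields}, vol. 174, 2019.
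\bibitem{mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' \emph{Ann. H. Lebesgue}, vol. 4, 2021.
\bibitem{gt} F. Guerra and F. L. Toninelli, ``Central limit theorem for fluctuations in the high temperature region of the Sherrington--Kirkpatrick spin glass model,'' \emph{J. Math. Phys.}, vol. 43, 2002.
\bibitem{mrs} E. Mordecki, A. Rahman, and M. S\'aenz, ``A contiguity approach to replica symmetric marginals,'' arXiv:2608.12309, 2026.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol. 26, 1978.
\bibitem{df} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol. 12, 1984.
\bibitem{hh} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
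\end{thebibliography}

\end{document}
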